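# Simple Roots Do Not Suffice for an Active Set-type Newton Method: A Counterexample and the Exact Regularity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow's active set-type Newton method for box constrained nonlinear systems converges superlinearly at solutions where a family of principal submatrices of the Jacobian is nonsingular. We show that a nonsingular Jacobian is not enough even for convergence. We give a polynomial system on a half-space of $\mathbb R^3$ with exactly two solutions, both simple and both on the boundary. For all parameter values and almost every feasible starting point, the iterates eventually alternate between neighbourhoods of the two solutions while the residual tends to zero Q-quadratically. On the same system, the ordinary Newton method stays feasible and converges from almost every feasible starting point. We then determine the Jacobians that guarantee the local convergence theorem: the kernel must contain no nonzero feasible direction, and the principal submatrix of the inactive variables must be nonsingular.

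**Key Words.** Nonlinear equations, box constraints, Newton's method, active set strategy, regularity conditions, nonconvergence.

## 1 Introduction

This paper concerns the system

$$F(x)=0,\qquad x\in[l,u],\tag{1}$$

where $-\infty\le l_i<u_i\le+\infty$ for $i=1,\dots,n$, and $F$ maps a neighbourhood of the box into $\mathbb R^n$ and is continuously differentiable. A solution $x^*$ is called *simple* if $F'(x^*)$ is nonsingular.

Kanzow [9] proposed a feasible method for (1) that solves linear systems of reduced size. It moves the variables that appear to be active to their bounds, deletes the equations with the same indices, and computes a Newton step for the remaining ones. If this step does not reduce the residual by a fixed factor, a projected gradient step is taken instead. Let $\mathcal I_*$ be the set of inactive indices at a solution $x^*$, and assume that

$$F'(x^*)_{II}\ \text{ is nonsingular whenever }\ \mathcal I_*\subseteq I\subseteq\{1,\dots,n\}.\tag{2}$$

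The main result of [9] states that a sequence of iterates which accumulates at $x^*$ then converges to $x^*$ superlinearly, and quadratically if $F'$ is locally Lipschitzian.

There are several reasons to ask whether (2) can be weakened.

1. Feasible methods that keep all equations converge fast at every simple solution of a smooth system [10, 11].

2. Condition (2) can fail for structural reasons. Write a linear complementarity problem as $Mx+q-y=0$, $x_iy_i=0$, $x,y\ge0$, with the equations and variables in this order. If $y_i^*>0$, the equation $x_iy_i=0$ is kept, and it contributes a zero row to the reduced Jacobian.

3. One might expect that only the rate of convergence is at risk. Near a simple solution the residual bounds the error, and bounded sequences generated by standard descent methods converge when the objective is a polynomial [1, 2].

We show that this expectation is false. Theorem 3.5 gives a polynomial system with two simple solutions on which the method fails to converge from almost every feasible starting point, for every choice of its parameters. Eventually the active set is correct, every Newton step is accepted, and the residual decreases Q-quadratically. Yet the step lengths tend to $2$. On this system, Newton's method and the projected gradient method each converge to a solution from almost every feasible starting point.

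Three further results show that the failure persists in other settings. The arc search suggested in [9] does not remove it near the solutions. For a rational system on a half-space, it occurs although the solution is unique. For special starting points, it occurs with quadratic equations.

Theorem 4.4 then gives a necessary and sufficient condition on $F'(x^*)$ for the local theorem of [9] to hold for all $F$ with this Jacobian. At a simple solution, the condition is that the single matrix $F'(x^*)_{\mathcal I_*\mathcal I_*}$ be nonsingular. Every nonsingular Jacobian that violates it belongs to a polynomial system on which the method fails to converge from almost every nearby feasible starting point.

Earlier counterexamples for Newton-type methods are of a different kind. Newton's method for one polynomial can have attracting cycles, see the discussion in [13], but the residual does not vanish on them. Dai [5] and Mascarenhas [12] construct line search sequences in which some coordinates contract and the others approach a cycle. Our examples share this geometry, but their cycles contain no stationary point. Bolte and Pauwels [4] give a smooth convex function whose Newton flow does not converge; its minimizers are not isolated. Griewank and Osborne [8] analyse the erratic behaviour of Newton's method at certain singular roots. We know of no earlier example of a nonconvergent Newton-type sequence with monotonically vanishing residual whose accumulation points are all simple roots.

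Section 2 recalls the algorithm and the facts about it that we need. Section 3 contains the examples, Section 4 the characterization, and Section 5 some final remarks.

Notation: Subvectors and submatrices are written $x_{\mathcal K}$ and $A_{\mathcal K\mathcal L}$. An empty matrix counts as nonsingular. The norm is Euclidean, $e_i$ is the $i$th unit vector, and $[\,\cdot\,]_+$ is the projection onto $[l,u]$. "Almost every" refers to Lebesgue measure. We put $f:=\frac12\|F\|^2$ and call $x\in[l,u]$ *stationary* if $\nabla f(x)^T(x'-x)\ge0$ for all $x'\in[l,u]$.

## 2 Algorithm

The method under study is the following one, taken from [9].

**Algorithm 2.1**

(S.0) Choose $x^0\in[l,u]$, parameters $\beta,\gamma,\sigma\in(0,1)$, $s>0$, $c>0$, and $0<\delta<\frac12\min_i(u_i-l_i)$. Set $k:=0$.

(S.1) Stop if $x^k$ is stationary.

(S.2) Put $\delta_k:=\min\{\delta,c\|F(x^k)\|^{1/2}\}$. Let $\mathcal A_k$ consist of those $i$ for which $x_i^k$ is at distance at most $\delta_k$ from one of its bounds. Let $\mathcal I_k$ be the complement of $\mathcal A_k$.

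(S.3) For $i\in\mathcal A_k$, choose $d_i^k$ so that $x_i^k+d_i^k$ equals that bound. If $F'(x^k)_{\mathcal I_k\mathcal I_k}$ is nonsingular, complete $d^k$ by solving

$$F'(x^k)_{\mathcal I_k\mathcal I_k}d^k_{\mathcal I_k}=-F(x^k)_{\mathcal I_k}-F'(x^k)_{\mathcal I_k\mathcal A_k}d^k_{\mathcal A_k}.\tag{3}$$

(S.4) If $d^k$ has been completed, let $\tau_k$ be the largest number in $(0,1]$ such that $x^k+\tau_kd^k\in[l,u]$.

(S.5) If $d^k$ has been completed and

$$f(x^k+\tau_kd^k)\le\gamma f(x^k),\tag{4}$$

take the *Newton step* $x^{k+1}:=x^k+\tau_kd^k$. Otherwise take the *gradient step* $x^{k+1}:=[x^k-t\nabla f(x^k)]_+$. Here $t$ is the largest of the numbers $s\beta^\ell$, $\ell=0,1,\dots$, for which $f(x^{k+1})\le f(x^k)-\sigma\nabla f(x^k)^T(x^k-x^{k+1})$.

(S.6) Increase $k$ by one and return to (S.1).

In [9], the treatment of a singular matrix in (S.3) is left implicit. We take a gradient step in that case. This convention plays no role in Section 3, where all the matrices encountered are nonsingular.

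We use the following global result, see [9, Lemma 3.1 and Theorem 3.2] and [3, Proposition 2.3.3].

**Proposition 2.2** *The iterates of Algorithm 2.1 are feasible, the values $f(x^k)$ do not increase, and every accumulation point is stationary. The same holds if only gradient steps are taken.*

For $x^*\in[l,u]$, let $\mathcal A_*:=\{i\mid x_i^*\in\{l_i,u_i\}\}$, and let $\mathcal I_*$ be its complement. The cone of feasible directions at $x^*$ is

$$\mathcal T:=\{v\mid v_i\ge0\text{ if }x_i^*=l_i,\ \ v_i\le0\text{ if }x_i^*=u_i\}.$$

We consider two conditions on a matrix $J\in\mathbb R^{n\times n}$:

**(R1)** $Jv\ne0$ for all $v\in\mathcal T\setminus\{0\}$.

**(R2)** $J_{\mathcal I_*\mathcal I_*}$ is nonsingular.

Every nonsingular matrix satisfies (R1), and (2) implies both conditions for $J=F'(x^*)$. The next lemma is the identification argument of [7] and [9, Lemma 3.10], which needs only (R1).

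**Lemma 2.3** *Let $x^*$ solve (1), and let $F'(x^*)$ satisfy (R1). There is an $\alpha>0$ such that the following hold for all feasible $x^k\neq x^*$ near $x^*$:*

*(a) $\alpha\|x^k-x^*\|\le\|F(x^k)\|\le\alpha^{-1}\|x^k-x^*\|$.*

*(b) $x^k$ is not stationary.*

*(c) $\mathcal A_k=\mathcal A_*$ and $d^k_{\mathcal A_*}=(x^*-x^k)_{\mathcal A_*}$.*

**Proof.** By compactness, $\|F'(x^*)v\|$ has a positive minimum over the unit vectors of $\mathcal T$. Since $x^k-x^*\in\mathcal T$, differentiability gives (a).

We have $F'(x^k)(x^k-x^*)=F(x^k)+o(\|x^k-x^*\|)$. Hence $\nabla f(x^k)^T(x^*-x^k)=-(1+o(1))\|F(x^k)\|^2<0$, which is (b).

Finally, $\delta_k\to0$ as $x^k\to x^*$, while (a) gives $\delta_k\ge\|x^k-x^*\|$ near $x^*$. This proves (c). □

## 3 Nonconvergence

Let $n=3$, write $x=(\xi,y,z)$, and take the feasible set $\mathbb R\times\mathbb R\times[0,\infty)$. Our main example is

$$F(x)=\begin{pmatrix}g(y)^2B(\xi)+z\\ g(y)\\ \xi^2-1\end{pmatrix},\qquad g(y)=y+y^3,\qquad B(\xi)=\xi^4-4\xi^2+11.\tag{5}$$

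Its solutions are $x^\pm=(\pm1,0,0)$. Both are simple, because $\det F'(x)=-2\xi g'(y)$.

Since $B\ge7$, every feasible point satisfies

$$\max\{|\xi^2-1|,\,|y|,\,z\}\le\|F(x)\|.\tag{6}$$

In particular, the feasible level sets of $f$ are compact. The partial derivatives of $f$ are

$$\partial_\xi f=\xi\big[4F_1g^2(\xi^2-2)+2(\xi^2-1)\big],\qquad \partial_yf=gg'(1+2BF_1),\qquad \partial_zf=F_1.\tag{7}$$

At a stationary point, they give first $y=0$, then $z=0$, and then $\xi\in\{0,\pm1\}$. Thus the origin is the only stationary point that is not a solution.

The Newton steps are described by the scalar functions

$$N(y):=y-\frac{g(y)}{g'(y)}=\frac{2y^3}{1+3y^2},\qquad T(\xi):=\xi+\frac{B(\xi)}{B'(\xi)}=\frac{5\xi^4-12\xi^2+11}{4\xi(\xi^2-2)}.$$

The polynomial $B$ was chosen so that

$$T(\pm1)=\mp1,\qquad T(\xi)^2-1=(\xi^2-1)^2\,\frac{25\xi^4-86\xi^2+121}{B'(\xi)^2}.\tag{8}$$

The numerator of the last fraction is positive for all real $\xi$. We also put

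$$R(x):=\big(T(\xi),\,N(y),\,0\big),\qquad W(x):=\Big(\frac{\xi^2+1}{2\xi},\,N(y),\,g(y)^2(3\xi^4-10\xi^2+15)\Big).$$

Only $z$ has a finite bound, so $\mathcal A_k$ is either empty or equal to $\{3\}$. Our first lemma computes the trial point in both cases.

**Lemma 3.1** *If $\xi\ne0$, then $x-F'(x)^{-1}F(x)=W(x)$, and this point is feasible. If $x^k$ is feasible and $y^kB'(\xi^k)\ne0$, then the matrix in (3) is nonsingular, $\tau_k=1$, and*

$$x^k+d^k=\begin{cases}W(x^k)&\text{if }\mathcal A_k=\emptyset,\\ R(x^k)&\text{if }\mathcal A_k=\{3\}.\end{cases}$$

**Proof.** In both cases the second equation gives $d_y=-g/g'$. The first equation then reads

$$z+d_z=g^2(B-B'd_\xi).\tag{9}$$

In the full system, the third equation gives $d_\xi=(1-\xi^2)/(2\xi)$. Then (9) yields the last component of $W$, which is nonnegative because $3\xi^4-10\xi^2+15>0$.

In the reduced system, the matrix is triangular with diagonal entries $g^2B'$ and $g'$. Here $z+d_z=0$, so (9) gives $d_\xi=B/B'$. Both trial points are feasible, hence $\tau_k=1$. □

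Thus, once the equation $\xi^2=1$ has been deleted, the variable $\xi$ is governed by $T$. This map sends each of the correct values $\pm1$ to the other one, and the next lemma shows that test (4) accepts the jump.

**Lemma 3.2** *There are $\varepsilon>0$ and $C\le1/(2\varepsilon)$ with the following property. If $x^k$ is feasible, $y^k\ne0$ and $\|F(x^k)\|\le\varepsilon$, then Algorithm 2.1 takes the Newton step $x^{k+1}=R(x^k)$, and*

$$\|F(x^{k+1})\|\le C\|F(x^k)\|^2,\qquad y^{k+1}\ne0,\qquad \xi^{k+1}\xi^k<0.$$

**Proof.** By (6), the point $x^k$ is close to $x^+$ or $x^-$. By Lemma 2.3 it is not stationary, and $\mathcal A_k=\{3\}$. By Lemma 3.1, the trial point is $R(x^k)$.

From (8) and the formula for $N$ we obtain

$$\|F(R(x^k))\|=O\big(((\xi^k)^2-1)^2+|y^k|^3\big).$$

The right-hand side is $O(\|F(x^k)\|^2)$ by (6). Hence (4) holds if $\varepsilon$ is small. The last two assertions follow from $N(y)\ne0$ for $y\ne0$ and from $T(\pm1)=\mp1$. □

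It remains to show that almost every sequence reaches this region with $y^k\ne0$. The following lemma excludes exact hits of the exceptional planes.

**Lemma 3.3** *Fix the parameters. For almost every feasible $x^0$, all iterates satisfy $y^kB'(\xi^k)\ne0$. The same holds if only gradient steps are taken.*

**Proof.** Put $\Gamma_t(x):=x-t\nabla f(x)$, and let $\Gamma_t^0(x)$ be the same vector with its last component replaced by $0$. Let $\mathcal M$ be the countable family of rational maps consisting of $R$, $W$, and all $\Gamma_t,\Gamma_t^0$ with $t=s\beta^\ell$. By Lemma 3.1, a step from a feasible point with $yB'(\xi)\ne0$ applies a member of $\mathcal M$.

Call a curve $x(\lambda)$, defined for large real $\lambda$, *escaping* if $|\xi|\to\infty$ and $|y|\to\infty$ as $\lambda\to\infty$, and if $z\ge-\frac12g(y)^2B(\xi)$ for large $\lambda$. We claim that every member of $\mathcal M$ maps escaping curves to escaping curves.

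For $R$ and $W$, the first two components are asymptotic to nonzero multiples of $\xi$ and $y$, and the third is nonnegative. This proves the claim for these two maps.

Now let $(\tilde\xi,\tilde y,\tilde z)$ be the image of an escaping curve under $\Gamma_t$ or $\Gamma_t^0$. Along the original curve we have $F_1\ge\frac12g^2B\to\infty$, and therefore $z\ge-F_1$. By (7), $|\tilde\xi|\to\infty$, and $|\tilde y|\ge F_1$ for large $\lambda$. Hence, for large $\lambda$,

$$\tilde z\ge-(1+t)F_1\ge-\tfrac12F_1^2\ge-\tfrac12g(\tilde y)^2B(\tilde\xi).$$

This completes the proof of the claim.

Let $\Phi$ be a finite composition of members of $\mathcal M$, possibly the empty one. The curve $(\lambda,\lambda,0)$ is escaping. So, for large $\lambda$, the map $\Phi$ is defined at this point, and $\Phi_2B'(\Phi_1)$ does not vanish there. Consequently, the points at which $\Phi$ is undefined or $\Phi_2B'(\Phi_1)=0$ lie in the zero set of a nonzero polynomial.

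The union of these sets over all $\Phi$ is a null set. For $x^0$ outside it, the assertion follows by induction on $k$. □

The sequences in Lemma 3.3 are infinite, since all stationary points have $y=0$. We next show that they are not attracted by the origin.

**Lemma 3.4** *For the sequences in Lemma 3.3, $F(x^k)\to0$.*

**Proof.** The sequence is bounded, and $f(x^k)$ decreases to a limit. Suppose that this limit is positive. By Proposition 2.2, the origin is then the only accumulation point, so $x^k\to0$. Moreover, (4) can produce only finitely many Newton steps, so all later steps are gradient steps.

At feasible points with $|\xi|\le1$, the bracket in (7) is nonpositive. Hence $|\xi^{k+1}|\ge|\xi^k|$ for all large $k$. Since $B'(\xi^k)\ne0$ implies $\xi^k\ne0$, this contradicts $x^k\to0$. □

These lemmas give our first main result.

**Theorem 3.5** *Consider the system (5), whose only solutions are the two simple roots $x^\pm$. Fix any parameters in (S.0).*

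*(a) For almost every feasible $x^0$, Algorithm 2.1 generates an infinite sequence that does not converge. One of the subsequences $\{x^{2k}\}$ and $\{x^{2k+1}\}$ tends to $x^+$, and the other tends to $x^-$.*

*(b) For these starting points and all large $k$, the estimated active set is the correct set $\{3\}$ and the full Newton step is accepted. The residual $\|F(x^k)\|$ tends to zero Q-quadratically.*

*(c) The iteration $x^{k+1}=x^k-F'(x^k)^{-1}F(x^k)$ stays feasible and converges to a solution from every feasible $x^0$ with $\xi^0\ne0$.*

*(d) The iteration that takes only gradient steps converges to a solution from almost every feasible $x^0$.*

**Proof.** By Lemmas 3.3 and 3.4, for almost every $x^0$ some iterate satisfies the assumptions of Lemma 3.2. All later iterates then satisfy them as well. Together with (6), this proves (a) and (b).

In (c), we have $x^{k+1}=W(x^k)$ by Lemma 3.1. The sequence $\xi^k$ is Heron's iteration and tends to the sign of $\xi^0$. Since $|N(y)|\le\frac23|y|$, we also have $y^k\to0$, and hence $z^k\to0$.

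In (d), Lemma 3.4 and (6) show that the distance from $x^k$ to $\{x^+,x^-\}$ tends to zero. Since $\|x^{k+1}-x^k\|\le s\|\nabla f(x^k)\|\to0$, the sequence converges. □

The only property of (S.2) used here is that $\mathcal A_k\subseteq\{3\}$, with equality near the solutions. A better identification rule would therefore not help.

For practical use, [9, Section 2] suggests an arc search. The trial point is replaced by a point $[x^k+\theta_kd^k]_+$, $\theta_k\in[0,1]$, whose function value is at most $f(x^k+\tau_kd^k)$. This does not restore convergence.

**Proposition 3.6** *Apply Algorithm 2.1 with any such arc search to (5). If $x^0$ is feasible, $y^0\ne0$, and $\|F(x^0)\|$ is sufficiently small, then both $x^+$ and $x^-$ are accumulation points.*

**Proof.** As long as $y^k\ne0$, Lemma 3.2 shows that the trial point is accepted and that the residual decreases quadratically. Moreover,

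$$y^{k+1}=(1-\theta_k)y^k+\theta_kN(y^k),\qquad 0<N(y^k)/y^k<1.$$

Hence $y^{k+1}\ne0$ and $|y^{k+1}|\ge(1-\theta_k)|y^k|$. By induction, $F(x^k)\to0$.

Suppose that only one solution, say $x^+$, is an accumulation point. Then $x^k\to x^+$. We have $\xi^{k+1}-\xi^k=\theta_k(T(\xi^k)-\xi^k)$ and $T(\xi^k)-\xi^k\to-2$, so $\sum_k\theta_k<\infty$. But then $|y^k|$ stays bounded away from zero, a contradiction. □

On an unbounded box, a second solution is not needed.

**Example 3.7** On the same half-space, let

$$F(x)=\Big(\frac{g(y)^5}{1+\xi^4}+z,\ \ g(y),\ \ \frac{\xi}{1+\xi^2}\Big)^T.$$

The origin is the unique solution, and it is simple. Let $x^k$ be feasible with $\xi y\ne0$ and $\|F(x^k)\|$ small. The point is not stationary, because

$$\partial_yf=gg'\Big(1+\frac{5g^3F_1}{1+\xi^4}\Big)\ne0.$$

Also $z\le2\|F(x^k)\|\le\delta_k$, so $\mathcal A_k=\{3\}$. Solving the triangular system (3) gives

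$$x^k+d^k=(-\xi^{-3},\,N(y),\,0).$$

At this point,

$$|F_3|=\frac{|\xi|^3}{1+\xi^6}\le4|F_3(x^k)|^3,\qquad |F_2|=O(|F_2(x^k)|^3),\qquad |F_1|\le|F_2|^5.$$

So the step is accepted, and the argument can be repeated. Consequently, from every feasible starting point sufficiently near the solution with $\xi^0y^0\ne0$, the residual tends to zero cubically, $x^{2k}\to0$, and $\|x^{2k+1}\|\to\infty$. A stopping test based on the residual can thus return a point far from the unique solution.

For affine $F$ with a simple solution, $f$ is strongly convex, so Proposition 2.2 implies convergence. Our last example shows that this is no longer true in degree two.

**Example 3.8** Let $x=(a_1,a_2,b_1,b_2,\xi,z)$ with $|a_i|,|b_i|\le\frac12$, $|\xi|\le2$ and $0\le z\le1$. Define

$$F_i=b_i+a_i^2,\qquad F_{i+2}=a_i+b_i^2\qquad(i=1,2),$$

$$F_5=(\xi+1)a_2+(\xi-1)b_2+2b_1-2a_1+z,\qquad F_6=\xi^2-1.$$

The solutions in the box are $(0,0,0,0,\pm1,0)$, and both are simple.

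Let $x^k=(\omega,\omega^2,0,0,1,0)$ with small $\omega>0$. Then $\mathcal A_k=\{6\}$ by Lemma 2.3. The first four equations of (3) give the new values $a_i=0$, $b_1=\omega^2$ and $b_2=\omega^4$. The fifth becomes $\omega^2d_\xi+2\omega^2=0$. The trial point is therefore $(0,0,\omega^2,\omega^4,-1,0)$, and it satisfies (4) by Lemma 2.3(a).

The same computation, with $a$ and $b$ interchanged and the sign of $\xi$ reversed, leads to $(\omega^4,\omega^8,0,0,1,0)$. So the iterates alternate between neighbourhoods of the two solutions forever, and the residual converges Q-quadratically.

## 4 Regularity

We now fix a box, a point $x^*\in[l,u]$ and a matrix $J\in\mathbb R^{n\times n}$. We call $F$ *compatible* if $F(x^*)=0$ and $F'(x^*)=J$, and we abbreviate $\mathcal A:=\mathcal A_*$ and $\mathcal I:=\mathcal I_*$.

Algorithm 2.1 is invariant under translations and sign changes of the variables. In the proofs we therefore assume that $x^*=0$ and that $l_i=0$ for $i\in\mathcal A$.

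The first lemma is the argument of [9, Lemma 3.12], stripped of the assumptions it does not use.

**Lemma 4.1** *Let $J$ satisfy (R1) and (R2), and let $F$ be compatible. Every infinite sequence generated by Algorithm 2.1 that accumulates at $x^*$ converges to $x^*$ Q-superlinearly and eventually uses only full Newton steps. The rate is Q-quadratic if $F'$ is Lipschitzian near $x^*$.*

**Proof.** Let $x^k$ be near $x^*=0$. By (R2), $F'(x^k)_{\mathcal I\mathcal I}$ has a uniformly bounded inverse. Lemma 2.3(c) and (3) give $(x^k+d^k)_{\mathcal A}=0$ and

$$F'(x^k)_{\mathcal I\mathcal I}(x^k+d^k)_{\mathcal I}=\big(F'(x^k)x^k-F(x^k)\big)_{\mathcal I}.\tag{10}$$

Hence $\|x^k+d^k\|=o(\|x^k\|)$, and this improves to $O(\|x^k\|^2)$ in the Lipschitzian case. The point $x^k+d^k$ is feasible, and it satisfies (4) by Lemma 2.3(a).

So there is a ball around $x^*$ in which every step is a full Newton step that at least halves the error. The sequence enters this ball, and the assertions follow. □

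Without (R1), superlinear convergence can be lost even if the solution is unique.

**Lemma 4.2** *If $J$ violates (R1), there is a compatible polynomial map of degree four whose only zero is $x^*$ and which has the following property. For all parameters, there are starting points arbitrarily near $x^*$ such that $x^k\to x^*$ and $\|x^{k+1}-x^*\|\ge\frac34\|x^k-x^*\|>0$ for all $k$.*

**Proof.** Choose unit vectors $v\in\mathcal T$ and $w$ with $Jv=0$ and $J^Tw=0$. Put $F(x):=Jx+\|x\|^4w$. Since $w^TF(x)=\|x\|^4$, the origin is the only zero.

At $x^k=\rho v$ with small $\rho>0$, we have

$$F=\rho^4w,\qquad F'=J+4\rho^3wv^T,\qquad\nabla f=4\rho^7v,\qquad\delta_k=c\rho^2.$$

This point is not stationary. Furthermore, $\mathcal A_k=\{i\in\mathcal A\mid v_i=0\}$ and $d^k_{\mathcal A_k}=0$.

The vector $-\rho v/4$ solves the full Newton equation and vanishes on $\mathcal A_k$, so it solves (3). A Newton step therefore leads to $\frac34\rho v$. A gradient step leads to $(\rho-4t\rho^7)v$ with $0<t\le s$. In both cases the new point is $\rho'v$ with $\frac34\rho\le\rho'<\rho$. The sequence converges to a stationary point on this ray, which must be the origin. □

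The essential case is the one in which only (R2) fails. The construction must work for every corank, and also when there is just one inactive variable. We let the active variables play the role that $y$ had in Section 3. Each Newton step sets them to zero, and the following gradient step makes one of them positive again.

**Lemma 4.3** *Let $J$ satisfy (R1) and violate (R2). There is a compatible polynomial map $F$ of degree at most $11$ with a second solution $\hat x\in[l,u]$ such that the following holds. For all parameters and almost every feasible $x^0$ in some neighbourhood of $x^*$, the sequence generated by Algorithm 2.1 has exactly the two accumulation points $x^*$ and $\hat x$. If $J$ is nonsingular, so is $F'(\hat x)$.*

**Proof.** *Construction.* The assumptions imply that $m:=|\mathcal I|\ge1$ and $\mathcal A\ne\emptyset$. Fix $j\in\mathcal A$. Let $r\ge1$ be the corank of $J_{\mathcal I\mathcal I}$, and write

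$$J_{\mathcal I\mathcal I}=PES,\qquad E=\operatorname{diag}(0_r,I_{m-r}),$$

with nonsingular $P$ and $S$. Put $M:=J_{\mathcal A\mathcal I}S^{-1}$ and $p:=Me_1$. The matrix $J$ maps the nonzero feasible direction $(S^{-1}e_1,0)$ to $(0,p)$. Hence $p\ne0$ by (R1).

We may replace $(P,S)$ by $(P/\lambda,\lambda S)$ for any $\lambda\ne0$. Choosing the size and the sign of $\lambda$ suitably, we can assume that

- the vector $\hat x_{\mathcal I}:=-2S^{-1}e_1$ lies strictly between its bounds, and
- $(J_{\mathcal A\mathcal A}^Tp)_j\le0$.

Put $\hat x_{\mathcal A}:=0$. We use the coordinates $\xi:=e_1+Sx_{\mathcal I}\in\mathbb R^m$ and $z:=x_{\mathcal A}$. In these coordinates, $x^*=(e_1,0)$ and $\hat x=(-e_1,0)$. With $B$ from (5), set

$$\eta:=\tfrac12(\xi_1^2-1),\qquad \zeta:=\sum_{i\in\mathcal A}z_i,\qquad K(\xi):=\big(B(\xi_1),\,B(\xi_1)^2\xi_2,\dots,B(\xi_1)^2\xi_r,\,0,\dots,0\big)^T.$$

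Define

$$F_{\mathcal I}:=P\big(E\xi+\zeta^2K(\xi)\big)+J_{\mathcal I\mathcal A}z,\qquad F_{\mathcal A}:=M(\eta,\xi_2,\dots,\xi_m)^T+J_{\mathcal A\mathcal A}z-z_j\eta\,p.$$

Direct differentiation shows that $F$ is compatible.

The map $F$ is invariant under the reflection $\xi_1\mapsto-\xi_1$. This reflection interchanges $x^*$ and $\hat x$, and its linear part preserves $\mathcal T$. Hence $\hat x$ is a solution with the same active set, and $F'(\hat x)$ satisfies (R1) and has the same rank as $J$. So Lemma 2.3 applies at both points. Let $D(x)$ be the distance from $x$ to $\{x^*,\hat x\}$. We consider two kinds of feasible iterates with small $D(x^k)$.

*Case 1: $z\ne0$ and $\xi_1\ne\pm1$.* Here $\zeta>0$ and $d^k_{\mathcal A}=-z$. In terms of $\Delta:=Sd^k_{\mathcal I}$, system (3) reads

$$\big(E+\zeta^2K'(\xi)\big)\Delta=\zeta^2K(\xi)-E\xi.$$

The matrix is lower triangular with nonzero diagonal. The first row gives $\Delta_1=B(\xi_1)/B'(\xi_1)$. For $2\le i\le r$, row $i$ becomes $2B^2\xi_i+B^2\Delta_i=B^2\xi_i$, so $\Delta_i=-\xi_i$. For $i>r$, the same value is obtained directly.

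The trial point is therefore $(T(\xi_1)e_1,0)$. By (8), it is at distance $O(D(x^k)^2)$ from the *other* solution, and it has $\eta>0$. It is feasible and satisfies (4) by Lemma 2.3(a). So it becomes $x^{k+1}$.

*Case 2: $z=0$, $\xi=\xi_1e_1$ and $\eta>0$.* The matrix in (3) is the singular matrix $PES$, so a gradient step is taken. We have $F_{\mathcal I}=0$ and $F_{\mathcal A}=\eta p$. Therefore

$$\frac{\partial f}{\partial z_j}=\eta\,(J_{\mathcal A\mathcal A}^Tp)_j-\eta^2\|p\|^2<0,$$

and the new point has $z_j>0$.

The step has length at most $s\|\nabla f(x^k)\|=O(D(x^k))$. So the new point stays near the *same* solution, and the projection does not affect the components in $\mathcal I$. The new value of $\xi_1$ is thus $\pi_t(\xi_1)$, where $\pi_t$ is a polynomial depending only on the step size $t=s\beta^\ell$. Since $\nabla f$ vanishes at both solutions, $\pi_t(\pm1)=\pm1$. In particular, $\pi_t$ is not constant.

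*Conclusion.* Let $Q$ be the set of real numbers that are mapped to $1$ or $-1$ by some finite composition, possibly empty, of $T$ and the maps $\pi_t$. These are countably many nonconstant rational functions, so $Q$ is countable. Hence almost every feasible $x^0$ has $z^0\ne0$ and $\xi_1^0\notin Q$.

If such an $x^0$ is close enough to $x^*$, induction shows that Cases 1 and 2 alternate forever and that $D(x^{k+2})=O(D(x^k)^2)$. Thus $D(x^k)\to0$, and every second step moves to the other solution. □

In Case 2 the right-hand side of (3) is zero. Using the minimum norm solution of the singular system would give $d^k=0$, which fails (4), so the iterates would be the same.

Combining the three lemmas gives our second main result.

**Theorem 4.4** *Fix a box, a point $x^*\in[l,u]$, a matrix $J$, and parameters for Algorithm 2.1. The following statements are equivalent.*

*(a) $J$ satisfies (R1) and (R2).*

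*(b) For every continuously differentiable compatible $F$, every infinite sequence of iterates that accumulates at $x^*$ converges to $x^*$ Q-superlinearly.*

*(c) Statement (b) holds for all compatible polynomial maps of degree at most $11$.*

*If $J$ satisfies (R1), in particular if $J$ is nonsingular, then the equivalence remains true when the word "Q-superlinearly" is deleted.*

**Proof.** Lemma 4.1 shows that (a) implies (b), and (b) clearly implies (c). If (R1) fails, then (c) fails by Lemma 4.2. If (R1) holds and (R2) fails, Lemma 4.3 gives a sequence that accumulates at $x^*$ and does not converge. This proves both the remaining implication and the last assertion. □

## 5 Concluding Remarks

Condition (2) involves $2^{|\mathcal A_*|}$ determinants. At a simple solution, only the one belonging to $\mathcal I_*$ matters, and without it not even convergence is guaranteed. The examples are necessarily nongeneric, since (R2) holds for a generic Jacobian. We do not know whether a quadratic system can fail from almost every starting point in the way that (5) does.

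The failure is caused by deleting equations. Under (R1), the columns of $F'(x^*)$ indexed by $\mathcal I_*$ are linearly independent. Suppose that (3) is replaced by the minimization of $\|F(x^k)+F'(x^k)d\|$ over $d_{\mathcal I_k}$, which has the same number of unknowns. Then (10) holds with all rows, in the least squares sense, and the proof of Lemma 4.1 goes through without (R2). Overdetermined reduced systems of this kind were used for complementarity problems by Daryina, Izmailov and Solodov [6]. Theorem 4.4 identifies exactly the Jacobians for which the square system (3) gives the same local guarantee.
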